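# Can the Rényi entropies be derived from consistency without the sum form?

Claude

*Autonomous unpublished manuscript*

*A short proof of Uffink's theorem for upper semicontinuous functionals*

## Abstract

According to a theorem of Uffink, the consistency axioms of Shore and Johnson select the updating rules that maximize a relative Rényi entropy of positive order, provided system independence is demanded only of independent systems. Existing proofs first show that the maximized functional is equivalent to a sum or integral, and then determine the integrand. This paper gives a short proof that dispenses with the first stage. One application of the separating hyperplane theorem produces an increasing function of one variable, and normalization forces it to be a power or a logarithm. As in Uffink's work, subset independence is taken in its strong form, and the rule must apply to continuous state spaces. The customary smoothness assumptions are replaced by upper semicontinuity in the $L^1$ norm.

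## 1 Introduction

Suppose that a prior probability density has to be revised because the posterior is required to lie in a given convex set. The usual recommendation is to choose the element of that set with the largest relative entropy. Shore and Johnson (1980) argued that no other rule of maximization is consistent. Their conclusion depends, however, on a strong reading of their axiom about independent systems. Karbelkar (1986) observed that a more cautious use of the axioms admits a one-parameter family of rules. Uffink (1995, Theorem 2) gave the resulting characterization: the admissible rules are those that maximize

$$U_r(q,p)=\left(\int \Big(\frac{q(x)}{p(x)}\Big)^{r} q(x)\,dx\right)^{-1/r},\qquad r>-1, \tag{1}$$

where $p$ is the prior and $U_0(q,p)=\exp\left(-\int q\log(q/p)\,dx\right)$.

Our aim is to prove this theorem directly from the axioms. We treat arbitrary positive priors and convex constraints, for rules that apply to discrete and continuous state spaces alike. The maximized functional is assumed to be upper semicontinuous. It is never differentiated, and no representation theorem for it is used. Apart from textbook facts of analysis, we import only the separating hyperplane theorem and the fact that an atomless prior can be made uniform by a change of variables.

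Section 2 recalls the earlier proofs. Section 3 states the axioms and the theorem and explains the idea of the new argument, and section 4 draws conclusions. The complete proof is in the appendix.

## 2 Justification by consistency: the route through the sum form

Uffink's proof has two stages. In the first he quotes a theorem of Shore and Johnson, by which the functional may be taken to have the form

$$\int \phi\big(q(x)/p(x)\big)\,p(x)\,dx. \tag{2}$$

In the second he assumes that $\phi$ is smooth, applies Lagrange multipliers to a product of two systems, and reaches the power functions through a theorem on homogeneous means (Hardy, Littlewood and Pólya, 1934, p. 68). Much of the difficulty thus lies in the quoted theorem.

Later treatments keep this division. Jizba and Korbel (2019) work with finitely many states and a uniform prior. They derive the sum form from a functional equation for ratios of differences of partial derivatives. Jizba and Korbel (2026) give a short version of the second stage, starting from a sum form with a continuously differentiable summand.

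Related characterizations start from different axioms. Csiszár (1991) considers linear constraints on finite spaces and does not presuppose a functional. Trésor, van de Laar and de Vries (2026) work with orderings of measures. They obtain the sum form from Debreu's theorem on additive representations, and pass to general spaces by a closure construction.

Three ideas used below come from earlier work.

(i). The powers can be singled out without products of systems. Uffink remarks at the end of his section 6 that the more general expressions (2) violate strong subset independence. Trésor, van de Laar and de Vries derive the powers from an axiom of just this kind.

(ii). Separating a cone of finitely supported functions from the origin is a standard device in the theory of measurement (Scott, 1964; Fishburn, 1992).

(iii). Equation (8) below is solved as by Hardy, Littlewood and Pólya.

What appears to be new is the application of the separation argument to transfers of probability between levels of the ratio $q/p$. This is what makes the sum form unnecessary.

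## 3 Justification by consistency: a direct route

A state space $S$ is a standard Borel space with a $\sigma$-finite reference measure $dx$. Finite sets, countable sets and regions of $\mathbb R^d$ are examples. A prior is a strictly positive probability density $p$ on $S$, and a constraint is an $L^1$-closed convex set $I$ of probability densities. An updating rule specifies, for every state space and prior, a functional $F(\cdot,p)$ with values in $[-\infty,\infty)$. The posterior $I\circ p$ is the maximizer of this functional on $I$.

Two matters that are usually left informal must be fixed. The first is regularity. In place of smoothness we assume **upper semicontinuity**:

$$q_n\to q\ \text{in } L^1\quad\Longrightarrow\quad \limsup_n F(q_n,p)\le F(q,p). \tag{3}$$

By Fatou's lemma, the negative of (2) has this property for every convex $\phi$ with $\phi(0)=\phi(0+)$. So (3) excludes none of the rules to which Uffink's argument reduces the problem.

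The second matter is that even the rules (1) do not settle every problem on a continuum, as Uffink points out. The supremum may not be attained, and $U_r$ may vanish on the whole of $I$. Call a constraint **proper** if it contains some $q$ for which $q/p$ is bounded. To derive (1) we shall need the axioms for proper constraints only. In axioms 2–4 it is understood that if the posteriors of the given problems exist, then so does that of the transformed or combined problem.

1. *Uniqueness.* There is at most one maximizer on $I$.

2. *Invariance.* Let $\Gamma$ be the transformation of densities induced by a change of variables, that is, by a Borel bijection between state spaces that preserves null sets in both directions. (Null sets may be discarded.) Then $(\Gamma I)\circ(\Gamma p)=\Gamma(I\circ p)$.

3. *System independence.* Among the products $q_1q_2$ with $q_1\in I_1$ and $q_2\in I_2$, the unique maximizer of $F(\cdot,p_1p_2)$ is $(I_1\circ p_1)(I_2\circ p_2)$.

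4. *Subset independence.* Let $S_1,\dots,S_m$ be a partition of $S$ into sets of positive prior probability, and let $I_j$ be a constraint on densities over $S_j$. Take as constraint the set of mixtures $\sum_j\beta_jq_j$ with $q_j\in I_j$. Then the posterior has the conditional densities $I_j\circ p(\cdot|S_j)$. This holds both when the weights $\beta_j$ are free and when they have prescribed positive values.

5. *No information.* If $I$ consists of all densities, then $I\circ p=p$.

Axiom 3 is Uffink's restricted reading, in which only product densities compete. Axiom 4 includes the strong form that he adopts in his footnote 10.

**Theorem (Uffink).**

*(a) For each $r>-1$ the functional $U_r$ is upper semicontinuous, and the rule that maximizes it obeys axioms 1–5 for all constraints on which $U_r$ is not identically zero. These include all proper constraints.*

*(b) Conversely, let a rule maximize an upper semicontinuous functional $F$ and obey axioms 1–5 for proper constraints. Then there is a single $r>-1$ such that the rule is equivalent to maximizing $U_r$, in the following sense. For every state space, prior and convex set $I$ of densities, if one of $F(\cdot,p)$ and $U_r(\cdot,p)$ has a unique maximizer on $I$, then this density also maximizes the other.*

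Thus, wherever both rules respect uniqueness, either they yield the same posterior or neither yields one. In particular this is so for every proper constraint.

The idea of the proof is this. Suppose that $q/p$ takes finitely many values, and that $q$ can be improved. Record only how much probability the improvement adds to, or removes from, each level of $q/p$. By subset independence two improvements can be carried out side by side, so these records form a convex cone. The cone does not contain zero, because rearranging probability within the levels never helps. A separating hyperplane therefore assigns a price $u(t)$ to each level $t$, in such a way that every improvement lowers the total price. Multiplying all levels by a constant has no effect after normalization, and this forces $u$ to be a power or a logarithm.

Some regularity condition such as (3) is unavoidable. Add $1$ to $U_0(q,p)$ whenever $q/p$ is bounded. On proper constraints the resulting rule maximizes $U_0$ among the densities with bounded ratio, and it obeys the five axioms by the proof of (a). But on a segment with one bounded and one unbounded end it always selects the bounded end, which none of the rules (1) does.

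## 4 Conclusions

For upper semicontinuous functionals, the Rényi family follows from the axioms without Lagrange multipliers and without first establishing a sum form.

The proof also shows what the axioms contribute. System independence is used only once, to reach state spaces with atoms. On atomless spaces the other four axioms suffice. If $S$ is an interval of the real line, the only changes of variables needed are affine maps and the distribution function of the prior.

Like Shore and Johnson and Uffink, we have assumed that the rule maximizes some functional and that it applies to a continuum. Nothing is claimed about rules that are defined on finite spaces only.

## 5 Appendix

We represent a density $q$ by its ratio $f=q/p$. Integrals without a differential are taken with respect to the prior measure $P$. For real $r$ and $t>0$ put

$$u_r(t)=\frac{t^r-1}{r}\quad(r\ne0),\qquad u_0(t)=\log t .$$

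For $r>-1$ the function $\phi_r(t)=\int_1^t u_r(\tau)\,d\tau$ is finite, continuous, non-negative and strictly convex on $[0,\infty)$. Put

$$D(f)=\int\phi_r(f)=\begin{cases}\dfrac{U_r(q,p)^{-r}-1}{r(1+r)}, & r\neq0,\\[2mm] -\log U_0(q,p), & r=0.\end{cases} \tag{4}$$

Then $U_r$ is a continuous, strictly decreasing function of $D$, and $U_r>0$ exactly when $D<\infty$. By Fatou's lemma, $D$ is lower semicontinuous in $L^1$.

### The 'if' part: proof of (a)

By what has just been said, $U_r$ is upper semicontinuous, and it is positive when $q/p$ is bounded. Axiom 1 holds because $D$ is strictly convex where it is finite.

For the other axioms, note that $U_r(q,p)$ is the power mean of order $-r$ of $p/q$ under the distribution $q$. It is unchanged by a change of variables and multiplicative on products, which gives axioms 2 and 3. Since $-r<1$, it is at most the arithmetic mean. Hence $U_r(q,p)\le P(q>0)\le 1=U_r(p,p)$, which gives axiom 5.

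For axiom 4 let $q=\sum_j\beta_jq_j$, and put $a_j=P(S_j)\,U_r(q_j,p(\cdot|S_j))$. Then $U_r(q,p)$ is the power mean of order $-r$ of the numbers $a_j/\beta_j$ with weights $\beta_j$, where terms with $\beta_j=0$ are omitted. For fixed weights it is maximal when every $a_j$ has its maximal value $a_j^*>0$, that is, when $q_j=I_j\circ p(\cdot|S_j)$. For free weights, comparison with the arithmetic mean bounds it by $\sum_j a_j^*$. This bound is attained by the same $q_j$, with $\beta_j$ proportional to $a_j^*$. This proves (a).

### The 'only if' part: proof of (b)

It is convenient to drop the normalization. Any integrable $f\ge0$ with $\int f>0$ stands for the density $fp/\int f$, and $F(f)$ denotes the value of the functional there. Thus

$$F(\lambda f)=F(f)\qquad(\lambda>0). \tag{5}$$

When $\int f=\int g$, write $f\succeq g$ if $f$ maximizes $F$ on the line segment $[f,g]$. By (3) every such segment has a maximizer. By axiom 1 the maximizer is unique if one end of the segment is bounded.

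A **pair** $(s,g)$ consists of a strictly positive measurable function $s$ with finitely many values and a function $g\ge0$ with $\int g=\int s$. In steps (i)–(iii) the state space is $[0,1]$ with the uniform prior.

**(i). There is a strictly increasing function $u:(0,\infty)\to\mathbb R$ such that, for every pair,**

$$\int u(s)\,(g-s)\ge0\quad\Longrightarrow\quad s\succeq g. \tag{6}$$

For $0<\theta<1$, let $f_1\oplus f_2$ be the function obtained by compressing the graph of $f_1$ horizontally onto $[0,\theta)$ and that of $f_2$ onto $[\theta,1]$. For any two pairs,

$$g_1\succeq s_1,\quad g_2\succeq s_2,\quad g_1\ne s_1\quad\Longrightarrow\quad F(g_1\oplus g_2)>F(s_1\oplus s_2). \tag{7}$$

Indeed, the functions $k_1\oplus k_2$ with $k_j\in[s_j,g_j]$ form a proper constraint of the kind in axiom 4, with prescribed weights. By axioms 2 and 4 it has the maximizer $g_1\oplus g_2$, and by axiom 1 it has no other.

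Let $V$ be the vector space of finitely supported functions $\mu:(0,\infty)\to\mathbb R$ with $\sum_t\mu(t)=0$. Define the *transfer* $\mu_{s,g}\in V$ of a pair, and the cone $C$ of improving transfers, by

$$\mu_{s,g}(t)=\int_{\{s=t\}}(g-s),\qquad C=\{c\,\mu_{s,g}\;:\;c>0,\ F(g)>F(s)\}.$$

If $F(g)>F(s)$, replacing $g$ by the maximizer on $[s,g]$ only multiplies $\mu_{s,g}$ by a positive number. So every element of $C$ comes from a pair with $g\succeq s$ and $g\neq s$. The cone has four properties.

*It does not contain $0$.* Apply axiom 4 to the level sets of $s$, prescribing the weights that $s$ gives them and leaving the conditional densities unconstrained. By axiom 5 the posterior is $s$. If $\mu_{s,g}=0$, then $g$ obeys this constraint, so $F(g)\le F(s)$.

*It contains $e_x-e_y$ whenever $x<y$,* where $e_t$ is the indicator of the point $t$. Take $s$ with the two values $x,y$, and take $g$ constant. Then $F(g)>F(s)$ by axioms 1 and 5, and $\mu_{s,g}$ is a positive multiple of $e_x-e_y$.

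*It is convex.* This follows from (7), because the pair $(s_1\oplus s_2,\,g_1\oplus g_2)$ has the transfer $\theta\mu_{s_1,g_1}+(1-\theta)\mu_{s_2,g_2}$.

*If $\mu\in C$ and $\nu\in V$, then $\mu+\delta\nu\in C$ for all small $\delta>0$.* We may assume that $\mu=\mu_{s,g}$ with $g\succeq s$ and $g\ne s$, and that $\nu$ has non-empty support $\{t_1,\dots,t_m\}$. Cut $[0,1]$ into $m$ equal intervals. On the $i$-th put $k=t_i+c\nu(t_i)$, with $c>0$ so small that $k>0$. Obtain $k_\delta$ from $k$ by changing its value to $t_i$ on a fraction $\delta$ of the $i$-th interval, for each $i$. Then $(k_\delta,k)$ is a pair with transfer $\delta c\nu/m$, and $k_\delta\to k$ in $L^1$ as $\delta\to0$. Take $\theta=\frac12$. By (7) we have $F(g\oplus k)>F(s\oplus k)$, so by (3) we have $F(g\oplus k)>F(s\oplus k_\delta)$ for all small $\delta$. Hence $\frac12(\mu+\delta c\nu/m)\in C$, as required.

The separating hyperplane theorem (Lax, 2002, section 3.2) states that if a non-empty convex subset of a real vector space has the last property and does not contain $0$, then some linear functional $L$ is strictly negative on it. Put $u(t)=L(e_t-e_1)$. This function is strictly increasing, because $u(x)-u(y)=L(e_x-e_y)<0$ for $x<y$. Moreover $L(\mu_{s,g})=\int u(s)(g-s)$, so the hypothesis of (6) implies $F(g)\le F(s)$. That hypothesis passes from $g$ to every point of $[s,g]$, and (6) follows.

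**(ii). In (6) one may take $u=u_r$ for some real $r$.**

Fix $\lambda>0$, and let $T$ be the set of $t>0$ such that $u$ is continuous at $\lambda t$. Since $u$ is monotone, $T$ is dense. Let $s$ take three distinct values $t_1,t_2,t_3\in T$ on the thirds of $[0,1]$. Choose $h\ne0$, constant on each third, with

$$\int h=\int u(s)\,h=0 .$$

For small $\varepsilon\neq0$ put $g=s+\varepsilon h$. By (6) and axiom 1 we have $F(s)>F(g)$, so $F(\lambda s)>F(\lambda g)$ by (5). The hypothesis of (6) must therefore fail for the pair $(\lambda g,\lambda s)$, which means that

$$\varepsilon\int u(\lambda s+\lambda\varepsilon h)\,h>0 .$$

Letting $\varepsilon\to0$ from both sides gives $\int u(\lambda s)\,h=0$. The three equations for $h$ show that the three points $(u(t_i),u(\lambda t_i))$ are collinear. As the $t_i$ were arbitrary, $u(\lambda t)=A(\lambda)u(t)+B(\lambda)$ on $T$, with $A(\lambda)>0$.

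Now take limits from the right. The strictly increasing function $w(t)=u(t+)-u(1+)$ satisfies

$$w(\lambda t)=A(\lambda)\,w(t)+w(\lambda)\qquad\text{for all }\lambda,t>0. \tag{8}$$

Comparing $w(\lambda\cdot2)$ with $w(2\cdot\lambda)$ gives $A=1+\kappa w$, where $\kappa=(A(2)-1)/w(2)$. If $\kappa=0$, then $w(\lambda t)=w(\lambda)+w(t)$, and monotonicity makes $w$ a multiple of $\log t$. If $\kappa\ne0$, then $A(\lambda t)=A(\lambda)A(t)$, and strict monotonicity gives $A(t)=t^r$ with $r\neq 0$. In both cases $w$ is a positive multiple of some $u_r$.

Since $w$ is continuous, the monotone function $u$ has no jumps, so $u=w+u(1)$. Neither a positive factor nor an additive constant in $u$ affects (6). This proves (ii).

**(iii). The exponent satisfies $r>-1$.**

Suppose $r\le-1$, so that (6) holds with $u(t)=-t^r$. Listing the values on the thirds of $[0,1]$, put

$$g_x=(0,\;1+x,\;1-x),\qquad s=(2\delta,\;1+y-\delta,\;1-y-\delta).$$

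For $0<\delta\le\frac12$, the first third contributes $(2\delta)^{1+r}/3\ge\frac13$ to $\int u(s)(g_x-s)$. The contribution of the other two tends to $0$ as $(x,y,\delta)\to0$. Hence there is an $\eta>0$ such that $F(g_x)\le F(s)$ whenever $|x|,|y|,\delta\le\eta$.

Letting $\delta\to0$ and using (3) gives $F(g_x)\le F(g_y)$ for all $|x|,|y|\le\eta$. So $F$ is constant on the segment $[g_{-\eta},g_\eta]$, contrary to axiom 1.

**(iv). Implication (6), with $u=u_r$, holds for every state space and prior.**

Every atomless probability measure on a standard Borel space is carried to the uniform measure on $[0,1]$ by some Borel bijection (Kechris, 1995, Theorem 17.41). On an interval the distribution function does this. So axiom 2 gives the claim for atomless priors.

For any other prior, adjoin a second system $[0,1]$, with uniform prior $p_2$ and constraint $\{p_2\}$. The product prior is atomless, and the integral in (6) is unchanged when $s$ and $g$ are regarded as functions on the product. If this integral is non-negative, then $s$ is the maximizer on $[s,g]$ in the product space. By axiom 3 it is also the maximizer in the original space.

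**(v). The rule is equivalent to maximizing $U_r$.**

From now on all ratios are normalized. Let $f$ and $g$ be arbitrary, and let $h=(1-\theta)f+\theta g$ with $0<\theta<1$. We claim that

$$D(f)<D(h)\quad\Longrightarrow\quad F(g)\le F(h). \tag{9}$$

Choose finite partitions of $S$ such that $E_nh\to h$ in $L^1(P)$, where $E_n$ denotes averaging with respect to $P$ over the cells of the $n$-th partition. The functions

$$h_n=\Big(1-\frac1n\Big)E_nh+\frac1n$$

are strictly positive, take finitely many values, and converge to $h$ in $L^1(P)$. By lower semicontinuity, $D(h_n)>D(f)$ for all large $n$. For such $n$ consider the affine functional

$$\ell(k)=\int u_r(h_n)\,(k-h_n).$$

Convexity of $\phi_r$ gives $\ell(k)\le D(k)-D(h_n)$. Now $D(1)=0\le D(f)$, and $D(E_nf)\le D(f)$ by Jensen's inequality. So $\ell$ is negative at $1$ and at $E_nf$. But $\ell$ vanishes at $h_n$, which is a convex combination of $1$, $E_nf$ and $E_ng$ with positive weights. Therefore $\ell(g)=\ell(E_ng)>0$, and (iv) yields $F(g)\le F(h_n)$. Letting $n\to\infty$ and using (3) proves (9).

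Finally let $I$ be convex, and recall that maximizing $U_r$ means minimizing $D$.

Suppose that $f$ is the unique minimizer of $D$ on $I$, and let $g\in I$ with $g\ne f$. Then (9) gives $F(g)\le F(h)$ for every $\theta$. Letting $\theta\to0$ and using (3) gives $F(g)\le F(f)$. Thus $f$ maximizes $F$.

Suppose instead that $g$ is the unique maximizer of $F$ on $I$. If some $f\in I$ had $D(f)<D(g)$, lower semicontinuity would give $D(f)<D(h)$ for $\theta$ close to $1$. By (9), $h\neq g$ would then be a second maximizer of $F$. Thus $g$ minimizes $D$. QED.
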